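# Radial or Meshed? Worst-Case Efficiency of Energy Sharing without Price Regulation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Congestion gives prosumers market power, and the price regulation proposed against it requires the platform to know their marginal disutilities. This paper determines, up to a constant factor and for every DC network, what fraction of the first-best gains from sharing can be guaranteed when demands are private. The answer depends on the *exchange width* $\omega$, the largest number of prosumers in an exchange of minimal support. Suppose that line limits are symmetric and that disutilities are quadratic with known curvature, to which the bid slopes are matched. Then every Bayes–Nash equilibrium of the unregulated nodal-price market attains at least $1/(3\omega)$ of the expected first-best gains, however the demands are correlated. If curvature is known only within a factor $1/\gamma$, the bound is multiplied by $\gamma^2$. Conversely, in the worst case over line limits and prosumers, no voluntary and subsidy-free mechanism attains more than $16/(\omega+2)$. Radial networks have $\omega=2$. On 2-connected networks of bounded degree, with a prosumer at every bus and generic reactances, $\omega$ has the order of the number of loops.

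## Nomenclature

| Symbol | Meaning |
|---|---|
| $i\in\mathcal I=\{1,\dots,I\}$ | Prosumers |
| $G=(V,E)$, $\mu$ | Network and its number of independent loops |
| $\varphi_l$, $F_l^-$, $F_l^+$ | Flow on line $l$ and its two limits |
| $\beta$ | Asymmetry of the line limits |
| $Q$ | Set of deliverable trades |
| $\omega$ | Exchange width |
| $f_i$, $D_i$ | Disutility and required load reduction |
| $u_i$, $v_i$ | Gain from trading and its derivative at zero |
| $a_i$, $\gamma$ | Bid slope and accuracy of its calibration |
| $x_i$, $q_i$, $\lambda_i$ | Quote, purchase and nodal price |
| $U_i$, $R$ | Payoff of prosumer $i$ and platform revenue |
| $S$, $S^*$ | Realized and first-best gains from sharing |

## I. Introduction

Distributed generation and storage allow a customer to be a buyer in one hour and a seller in the next. Chen, Mei, Wei, Low, Wierman and Liu [1] proposed a simple market for such prosumers, extending the single-bus design of [2]. Each prosumer submits the intercept of a linear supply-demand function, and the platform clears these functions at nodal prices subject to the line limits. They observed that congestion can destroy isolated equilibria. They then added a price regulation, under which the equilibrium is unique and nearly efficient in large markets.

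The regulated price depends on each prosumer's true marginal disutility, which the platform normally does not know. Two questions follow. How much does the unregulated market achieve under congestion? Could another design do substantially better when demands are private? Related work falls into three categories.

**Supply Function based Markets.** The sequel [3] to [1] analyzes the unregulated game for large markets and for variational equilibria, and again uses regulation for the general case. When bidders anticipate congestion, pure equilibria may fail to exist [4], [5], and nodal pricing can have an unbounded price of anarchy [5]. The efficiency bounds of Johari and Tsitsiklis [6] were extended to networks with inelastic demand by Xiao, Bandi and Wei [7] and by Lin and Bitar [8]. The former use a uniform price. The latter assume that no supplier is pivotal at its bus and that the operator moves simultaneously with the bidders. In the present paper the operator moves last, and any prosumer may be pivotal.

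**Trade under Private Information.** Efficient bilateral trade generally needs a subsidy [9]. Cramton, Gibbons and Klemperer [10] showed that this obstacle can disappear when each party may end up on either side of the trade. Our positive result draws on that insight. For independent types, a constant fraction of the first-best gains is attainable in bilateral trade [11] and in more general markets [12]. Yenmez [13] determines the subsidy required for efficiency in buyer–seller matching networks. When many parties must agree on one decision, information rents can absorb nearly all gains [14], [15]. Our impossibility proof adapts that argument to loop flows.

**Robust Price of Anarchy.** Smoothness arguments bound the welfare of all equilibria by testing a few deviations [16]–[18]. Our deviation is related to the half-value bid of [17] and to the bid-dependent deviations of [18]. Bounds governed by the sparsity of packing constraints appear in [19]. Those auction results concern nonnegative values and payments. Here both have either sign, and the benchmark is the gain over not trading.

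This paper answers both questions up to constant factors. It has three main features.

1) **A guarantee under arbitrary congestion.** With symmetric line limits and bid slopes calibrated within a factor $1/\gamma$, every equilibrium of the unregulated market attains $\gamma^2/(3\omega)$ of the expected first-best gains. The bound covers mixed strategies and correlated private information. It does not depend on the sizes of the limits or on how many of them bind.

2) **Optimality among all mechanisms.** On every network there are exactly calibrated instances in which no voluntary and subsidy-free mechanism exceeds the fraction $16/(\omega+2)+\varepsilon$. Hence the worst equilibrium of the calibrated market has the same worst-case order as the best equilibrium of the best mechanism.

3) **The role of loops.** Every radial network has $\omega=2$, which gives the guarantee $\gamma^2/6$ at any size. For a 2-connected network of bounded degree with $\mu$ loops, a prosumer at every bus and generic reactances, the optimal worst-case fraction under exact calibration is $\Theta(1/\mu)$.

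Section II gives the model and Section III introduces the exchange width. Sections IV and V present the guarantee and its converse. Section VI gives examples and Section VII concludes. Proofs are in the appendices.

## II. Model of the Unregulated Sharing Market

### A. Prosumers and Network

There are $I\ge2$ prosumers at distinct buses of a connected simple graph $G=(V,E)$. Any other bus has zero injection. The number of independent loops is $\mu=|E|-|V|+1$.

Prosumer $i$ buys $q_i$, where a negative value is a sale. Under the DC model with positive reactances, a balanced vector $q$ induces flows $\varphi_l(q)=\sum_i\pi_{il}q_i$, where $\pi_{il}$ are the distribution factors. The deliverable trades form the compact convex set
$$Q=\Big\{q:\ \sum_i q_i=0,\ \ -F_l^-\le\varphi_l(q)\le F_l^+\ \ \forall l\Big\},\qquad 0<F_l^\pm<\infty .$$
Let $\beta=\max_l\max\{F_l^+/F_l^-,\,F_l^-/F_l^+\}$, so that $-Q\subseteq\beta Q$. In [1] the limits are symmetric and $\beta=1$.

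Prosumer $i$ must cover a load reduction $D_i$. Adjusting its own output by $p$ causes a convex disutility $f_i(p)$, assumed twice continuously differentiable. Its gain from a purchase, before payment, is
$$u_i(q_i)=f_i(D_i)-f_i(D_i-q_i),\qquad v_i:=u_i'(0).$$
The gains from sharing are $S(q)=\sum_iu_i(q_i)$, and the first best is $S^*=\max_{q\in Q}S(q)\ge0$. In [1], optimal use of a prosumer's own resources gives $f_i(p)=\bar c_ip^2$.

### B. Market Clearing

The platform fixes slopes $a_i>0$. Prosumer $i$ chooses the intercept of the function $q_i=-a_i\lambda_i+b_i$. We call $x_i=b_i/a_i\in\mathbb R$ its *quote*. The platform minimizes $\sum_ia_i\lambda_i^2$ subject to $q\in Q$, and prosumer $i$ pays $\lambda_iq_i$. With a common slope, this is the unregulated mechanism of [1].

Write $\langle\cdot,\cdot\rangle$ for the ordinary inner product, $e_i$ for the unit vectors, and $\|y\|^2=\sum_iy_i^2/a_i$. The clearing rule is equivalent to
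$$q(x)=\arg\max_{y\in Q}\Big\{\langle x,y\rangle-\tfrac12\|y\|^2\Big\},\qquad \lambda_i=x_i-q_i/a_i. \tag{1}$$
Its optimality condition is
$$\langle\lambda,y-q\rangle\le0\qquad\forall y\in Q. \tag{2}$$
Let $R=\langle\lambda,q\rangle$ be the platform's revenue. Applying (2) to $0$ and to $-y/\beta$ gives
$$R\ge0,\qquad \langle\lambda,q-y\rangle\le(1+\beta)R\qquad\forall y\in Q. \tag{3}$$
The payoff of prosumer $i$ is
$$U_i(x)=u_i(q_i)-\lambda_iq_i=(v_i-x_i)q_i+w_i(q_i), \tag{4}$$
where $w_i(y)=u_i(y)-v_iy+y^2/a_i$. The realized gains are $S=\sum_iU_i+R$.

### C. Energy Sharing as a Bayesian Game

Each prosumer has a private type. The type determines $(f_i,D_i)$ and may contain any further information. The joint distribution of types is arbitrary, subject to $\mathbb E|v_i|<\infty$.

**Definition 1.** An *equilibrium* is a profile of possibly randomized maps from types to quotes, with $\mathbb E|x_i|<\infty$, from which no prosumer can profitably deviate in expectation.

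Types may contain payoff-irrelevant signals, so correlated equilibria are included. The generalized Nash equilibria of the unregulated game in [1] are the pure equilibria under complete information.

**Assumption 1.** There is $\gamma\in(0,1]$ such that $\gamma\le a_if_i''\le1$ everywhere, for every prosumer and type.

Thus the platform knows each prosumer's price response $1/f_i''$ within a factor $1/\gamma$ and does not overstate it. It needs no information on $D_i$, or on who wants to buy. In the model of [1], the common slope $a=1/(2\max_i\bar c_i)$ gives $\gamma=\min_i\bar c_i/\max_i\bar c_i$. The individual slopes $a_i=1/(2\bar c_i)$ give $\gamma=1$.

Since $w_i(0)=w_i'(0)=0$ and $w_i''=u_i''+2/a_i$, Assumption 1 implies
$$w_i\ge0,\qquad w_i''\le(2-\gamma)/a_i. \tag{5}$$

**Proposition 1.** Under Assumption 1, the platform never runs a deficit, and the quote $v_i$ gives prosumer $i$ a nonnegative payoff against all other quotes. If there are finitely many types, an equilibrium exists.

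Appendix A gives the proof. In particular, under Assumption 1 the complete-information game has a mixed equilibrium, although quotes are unbounded.

## III. Exchange Width of a Network

On a radial network, any change of trades splits into transfers from one seller to one buyer. On a meshed network such a transfer spreads over parallel paths. Keeping it off a full line may then require further prosumers to act. The following definition counts them.

**Definition 2.** An *exchange* is a pair $(g,\varphi(g))$ with $\sum_ig_i=0$. Its support consists of the prosumers with $g_i\ne0$ and the lines with $\varphi_l(g)\ne0$. A nonzero exchange is *elementary* if its support does not properly contain that of another nonzero exchange. The *exchange width* $\omega$ is the largest number of prosumers in the support of an elementary exchange.

Equivalently, a nonzero exchange is elementary when every exchange supported within its support is a multiple of it. We have $2\le\omega\le I$. The width depends on the graph, the reactances and the prosumers' locations, but not on line limits or disutilities.

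**Proposition 2.**

(a) Every network satisfies $\omega\le2\mu+2$. In particular, $\omega=2$ on radial networks.

(b) Suppose that $G$ is 2-connected, has maximum degree $d$, and has a prosumer at every bus. For all reactances outside a set of measure zero,
$$\omega\ \ge\ 2+\frac{\mu}{2d}.$$

Appendix B gives the proof.

**Example:** A *ladder* consists of two feeders of $m$ buses each, with a tie line between each pair of corresponding buses. Place a prosumer at every bus. Set the phase angle to one on the first feeder and to zero on the second. Every prosumer then trades, and only the ties carry flow. Any exchange without flow on the feeders is a multiple of this one. Hence $\omega=I=2\mu+2$ for all reactances, and (a) is tight.

## IV. Efficiency of the Unregulated Market

### A. Guarantee for All Equilibria

**Proposition 3.** Under Assumption 1, every equilibrium satisfies
$$\mathbb E[S]\ \ge\ \frac{\gamma^2}{(2+\beta)\,\omega}\ \mathbb E[S^*]. \tag{6}$$

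Appendix C gives the proof, which has three steps. First, a prosumer that does not gain by moving its quote toward $v_i$ already earns a fixed share of the improvement that this move could create. Second, any joint improvement can be split among the prosumers at the cost of a factor $\omega$. Third, because lines carry power in both directions, price differences that obstruct efficient trade produce revenue, as (3) shows.

Only one deviation per prosumer is used. Therefore (6) also holds, up to vanishing error, for time averages in repeated play whenever average regret against this deviation vanishes. See (C.5).

### B. Pure Equilibria with Arbitrary Slopes

For the solution concept of [1], the upper bound in Assumption 1 can be dropped.

**Proposition 4.** Suppose that information is complete and that $a_if_i''\ge\gamma$ for all $i$, where $\gamma>0$ is arbitrary. Every pure equilibrium satisfies
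$$S\ \ge\ \frac{S^*}{\max\{3+8\omega/\gamma,\ 4(1+\beta)\omega\}}.$$

Appendix D gives the proof. With $\gamma=2a\min_i\bar c_i$, this covers every equilibrium of the unregulated game in [1], isolated or not, for all parameter values. It does not assert that a pure equilibrium exists.

## V. Limits of Arbitrary Sharing Mechanisms

We now allow any mechanism. It may use arbitrary messages, several rounds and randomization, and it may depend on the distribution of types.

**Definition 3.** A mechanism, together with one of its Bayes–Nash equilibria, is *admissible* if its trades always lie in $Q$, every type has a nonnegative expected payoff, and the expected sum of payments is nonnegative.

A *standard instance* on a given network consists of symmetric line limits, slopes $a_i$, and finitely many types with $f_i(p)=p^2/(2a_i)$ and $\mathbb E[S^*]>0$. Thus $\beta=\gamma=1$.

**Proposition 5.** For every network and every $\varepsilon>0$, there is a standard instance with independent demands, each taking at most two values, in which every admissible mechanism satisfies
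$$\mathbb E[S]\ \le\ \Big(\frac{16}{\omega+2}+\varepsilon\Big)\mathbb E[S^*].$$
If $\omega=I$, all slopes in this instance are equal.

Appendix E gives the proof.

For a fixed network, let $\eta_{\rm market}$ be the infimum of $\mathbb E[S]/\mathbb E[S^*]$ over all standard instances and all equilibria of the unregulated market. Let $\eta_{\rm best}$ be the infimum, over standard instances, of the supremum of this ratio over admissible mechanisms. Proposition 1 gives $\eta_{\rm market}\le\eta_{\rm best}$. Propositions 2, 3 and 5 then yield the main result.

**Theorem 1.** On every network,
$$\frac1{3\omega}\ \le\ \eta_{\rm market}\ \le\ \eta_{\rm best}\ \le\ \frac{16}{\omega+2}.$$
On radial networks both quantities are at least $1/6$. On a 2-connected network of maximum degree $d$, with a prosumer at every bus and reactances outside a null set,
$$\frac1{6(\mu+1)}\ \le\ \eta_{\rm market}\ \le\ \eta_{\rm best}\ \le\ \frac{32d}{\mu+8d}.$$

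**Discussion:** The information used by price regulation cannot in general be elicited. Take the instance of Proposition 5 on a ladder, where $a_i=1$ for all $i$. The regulated allocation of [1] maximizes $S(q)-\|q\|^2/(2(I-1))$ over $Q$. Testing $(1-1/I)$ times the first-best trade shows that this allocation attains at least $(1-1/I)S^*$. No admissible mechanism exceeds the fraction $16/(I+2)+\varepsilon$. So even at maximum degree three, the regulated guarantee tends to one as the market grows, while the best guarantee under private information tends to zero.

## VI. Illustrative Examples

### A. A Radial Network

Consider a path of four buses with $a_i=1$ and $u_i(y)=v_iy-y^2/2$. Let $\varphi_l$ be the flow from bus $l$ to bus $l+1$, with $|\varphi_1|,|\varphi_3|\le1$ and $-\beta\le\varphi_2\le1$. By (2), the price can rise along a line only if its flow is at the upper limit, and can fall only if it is at the lower limit. For $M\ge1$, take
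$$v=(-M-2,\ M,\ -M,\ M+2),\qquad x=(-M-1,\ -M,\ M,\ M+1).$$
The outcome is $q=(-1,0,0,1)$ and $\lambda=(-M,-M,M,M)$. We check that it is an equilibrium.

If prosumer 1 trades $y\in[-1,1]$, the price at bus 2 is $-M+1+y$, and its own price is no more favorable. Its payoff is at most $-3y-\frac32y^2\le\frac32$, and it currently earns $\frac32$.

Prosumer 2 can sell only at a price of at most $-M$. If it buys, then $\varphi_2<1$, so $\lambda_2\ge\lambda_3$. In that case $q_3\le0$, since otherwise $\varphi_3<1$ and $\lambda_4>M>\lambda_3$. Hence $\lambda_2\ge M$, and buying brings no gain. Prosumers 3 and 4 are symmetric to 2 and 1.

Here $S=2M+3$. The feasible trade $(-1,1+\beta,-1-\beta,1)$ yields $2M(2+\beta)+3-(1+\beta)^2$. Letting $M\to\infty$ shows that the market cannot guarantee more than $1/(2+\beta)$. For $\gamma=1$, bound (6) is therefore tight within a factor of two over radial networks.

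### B. Impact of Loops

On a ladder, consider the limiting case of zero limits on the feeders and no limits on the ties. Then $Q=\{\sigma g:\sigma\in\mathbb R\}$, where $g$ is the exchange of Section III scaled so that $\sum_ig_i^2=1$. Take $a_i=1$ and $u_i(y)=v_iy-\gamma y^2/2$.

The market sets $\sigma=\langle g,x\rangle$. Each payoff is strictly concave in the own quote, with first-order condition $g_i(v_i-x_i)=(1-(2-\gamma)g_i^2)\sigma$. Summing gives
$$\sigma=\frac{\langle g,v\rangle}{\omega-1+\gamma},$$
whereas the efficient level is $\langle g,v\rangle/\gamma$. For $\gamma=1$ the market attains the fraction $(2\omega-1)/\omega^2$. Each of the $\omega$ indispensable prosumers adds its own markup, as in Cournot's model of complements. The fraction also vanishes as $\gamma\to0$.

### C. Impact of the Slope

Some upper bound on $a_if_i''$ is needed under private information. Join two prosumers by a line of limit one, and let $a_1=a_2=1$. Take $u_1(y)=v_1y-y^2/2$ with $v_1=\pm1$ equally likely, and $u_2(y)=-3y^2$. The quotes $x_1=2v_1/3$ and $x_2=0$ form an equilibrium, with $q_1=v_1/3$ and $S=-1/18$. The overstated slope forces prosumer 2 to absorb too much of the other's demand.

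## VII. Conclusion

For DC networks with symmetric line limits and calibrated bid slopes, this paper establishes the following.

1) The unregulated market secures a fraction of order $1/\omega$ of the first-best gains in every equilibrium. On radial networks this is a constant.

2) In the worst case over line limits and prosumers, no voluntary and subsidy-free mechanism improves on this order, on any network.

3) On 2-connected networks of bounded degree, with a prosumer at every bus and generic reactances, this order is the reciprocal of the number of loops.

The two sides of Theorem 1 differ by a factor below 48, and the sharp constants remain open. The hard instances use very tight limits on selected lines, so typical performance may be much better. Voltage limits and losses are not modeled.

## References

[1] Y. Chen, S. Mei, W. Wei, S. H. Low, A. Wierman, and F. Liu, "Buy or sell? Energy sharing of prosumers on constrained networks," arXiv:1906.09891, 2019.

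[2] Y. Chen, S. Mei, F. Zhou, S. H. Low, W. Wei, and F. Liu, "An energy sharing game with generalized demand bidding: Model and properties," arXiv:1904.07829, 2019.

[3] Y. Chen, C. Zhao, S. H. Low, and A. Wierman, "An energy sharing mechanism considering network constraints and market power limitation," *IEEE Trans. Smart Grid*, vol. 14, 2023.

[4] S. Borenstein, J. Bushnell, and S. Stoft, "The competitive effects of transmission capacity in a deregulated electricity industry," *RAND J. Econ.*, vol. 31, 2000.

[5] W. Tang and R. Jain, "A Nash equilibrium need not exist in the locational marginal pricing mechanism," arXiv:1310.4282, 2013.

[6] R. Johari and J. N. Tsitsiklis, "Parameterized supply function bidding: Equilibrium and efficiency," *Oper. Res.*, vol. 59, 2011.

[7] Y. Xiao, C. Bandi, and E. Wei, "Efficiency of supply function equilibrium in networked markets," in *Proc. Allerton Conf.*, 2015.

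[8] W. Lin and E. Bitar, "A structural characterization of market power in electric power networks," arXiv:1709.09302, 2017.

[9] R. B. Myerson and M. A. Satterthwaite, "Efficient mechanisms for bilateral trading," *J. Econ. Theory*, vol. 29, 1983.

[10] P. Cramton, R. Gibbons, and P. Klemperer, "Dissolving a partnership efficiently," *Econometrica*, vol. 55, 1987.

[11] Y. Deng, J. Mao, B. Sivan, and K. Wang, "Approximately efficient bilateral trade," arXiv:2111.03611, 2021.

[12] D. Bergemann, Y. Cai, K. Wang, J. Wu, and R. Xu, "Second-best trade is half efficient in multidimensional markets," arXiv:2611.14489, 2026.

[13] M. B. Yenmez, "Self-financing efficient trade in networks," arXiv:2612.36011, 2026.

[14] R. Rob, "Pollution claim settlements under private information," *J. Econ. Theory*, vol. 47, 1989.

[15] G. J. Mailath and A. Postlewaite, "Asymmetric information bargaining problems with many agents," *Rev. Econ. Stud.*, vol. 57, 1990.

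[16] T. Roughgarden, "Intrinsic robustness of the price of anarchy," *J. ACM*, vol. 62, 2015.

[17] B. Lucier and R. Paes Leme, "GSP auctions with correlated types," in *Proc. ACM EC*, 2011.

[18] V. Syrgkanis and É. Tardos, "Composable and efficient mechanisms," in *Proc. ACM STOC*, 2013.

[19] P. Dütting, T. Kesselheim, and É. Tardos, "Algorithms as mechanisms: The price of anarchy of relax-and-round," in *Proc. ACM EC*, 2015.

[20] I. L. Glicksberg, "A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points," *Proc. Amer. Math. Soc.*, vol. 3, 1952.

[21] A. Lempel, S. Even, and I. Cederbaum, "An algorithm for planarity testing of graphs," in *Theory of Graphs*, Gordon and Breach, 1967.

[22] A. Itai and M. Rodeh, "The multi-tree approach to reliability in distributed networks," *Inform. Comput.*, vol. 79, 1988.

[23] R. T. Rockafellar, "The elementary vectors of a subspace of $R^N$," in *Combinatorial Mathematics and Its Applications*, Univ. North Carolina Press, 1969.

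## Appendix A. Proof of Proposition 1

The first two claims follow from (3)–(5).

For existence, discard types of probability zero and restrict quotes to $[-B,B]$, where $B$ exceeds every $|v_i|$. Treat each type as a player. The rule (1) is a weighted projection onto $Q$, so payoffs are continuous. A game with finitely many players, compact metric action sets and continuous payoffs has a mixed equilibrium [20]. We show that the restriction is immaterial for large $B$. Below, $C$ denotes constants independent of $B$.

Every type earns at least zero, $R\ge0$, and $\sum_i\mathbb E[U_i]+\mathbb E[R]\le\mathbb E[S^*]$. So $\mathbb E[R]$ and the expected payoff of every type are at most $C$.

Choose $r>0$ with $r(e_j-e_k)\in Q$ for all $j,k$. By (2), $R\ge r\max_{j,k}(\lambda_j-\lambda_k)$. Since $Q$ is bounded, it follows that $\mathbb E\max_{j,k}|x_j-x_k|\le C$.

Fix a prosumer $i$ and a type, and condition all expectations on that type. Then $x_i$ is independent of $x_{-i}$. Hence there is $m\in[-B,B]$ such that $X=\max_{j\ne i}|x_j-m|$ satisfies $\mathbb E[X]\le C$.

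Let $i$ quote any $\xi\in\mathbb R$. Subtracting $m$ from all quotes leaves the objective in (1) unchanged on $Q$. Comparing its maximizer with $\pm r(e_i-e_j)$, for some $j\ne i$, gives
$$(\xi-m)\,q_i(\xi,x_{-i})\ \ge\ r|\xi-m|-C(1+X).$$
So there is $M>0$, independent of $B$, such that $\mathbb E[q_i]\ge r/2$ for $\xi\ge m+M$, and $\mathbb E[q_i]\le-r/2$ for $\xi\le m-M$.

By (4), the expected payoff of $\xi$ is $(v_i-\xi)\mathbb E[q_i]$ plus a term in $[0,C]$. If $m-M\ge v_i$, the quote $m-M$ is allowed and earns at least $(m-M-v_i)r/2$. Therefore $m\le C$, and symmetrically $m\ge-C$.

Consequently there is $C'$, independent of $B$, such that every quote with $|\xi|\ge C'$ has a negative expected payoff. For $B>C'$, the equilibrium of the restricted game is an equilibrium of the original game. ∎

## Appendix B. Proof of Proposition 2

**(a)** Take an elementary exchange with $k$ trading prosumers, and let $H$ be the subgraph of lines carrying flow. Each trading prosumer lies in $H$, and trades sum to zero on every component of $H$. If $c$ components contain trading prosumers, then $c\le k/2$.

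Consider all trades of these $k$ prosumers and flows on $H$ that together satisfy the current law. They form a space of dimension at least $k-c$. The voltage law imposes $\mu$ further linear conditions. The solutions are exchanges supported within the given support, so they form a line. Thus $k-c-\mu\le1$, which gives $k\le2\mu+2$.

**(b)** Let $n=|V|$. The buses of a 2-connected graph can be numbered so that $1$ and $n$ are adjacent and every other bus has both a lower and a higher neighbor [21]. As in [22], we use this numbering to obtain disjoint paths to $1$ and $n$. For each bus $k<n$, fix a higher neighbor $\mathrm{up}(k)$.

*Step 1: A tree with many leaves.* We give every bus $k>1$ a lower neighbor as its parent. As long as some bus has at least two higher neighbors without a parent, make it the parent of all of them. Let $A$ be the set of buses that receive a parent in this phase. Choose the remaining parents arbitrarily.

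Each bus has at most one higher neighbor outside $A$. Hence at most $n-1$ lines have their higher end outside $A$, while at most $d|A|$ have it in $A$. This gives $|A|\ge\mu/d$.

At most $|A|/2+(n-1-|A|)$ buses are parents. Bus $1$ is a parent and bus $n$ is not. Let $J$ be the set of buses other than $n$ that are not parents. Then
$$|J|\ge|A|/2\ge\mu/(2d).$$

*Step 2: An elementary exchange.* Let $c_{kk'}>0$ be the reciprocal reactances. Phase angles $\theta$ produce the injections $P_k=\sum_{k'\sim k}c_{kk'}(\theta_k-\theta_{k'})$. Impose
$$\theta_j=\theta_{\mathrm{up}(j)}\quad(j\in J),\qquad P_k=0\quad(k\notin J\cup\{1,n\}). \tag{B.1}$$

These are the harmonic equations of a Markov chain absorbed at $1$ and $n$. From $j\in J$ the chain moves to $\mathrm{up}(j)$. From any other nonabsorbing bus $k$, it moves to a neighbor $k'$ with probability proportional to $c_{kk'}$. Upward paths have positive probability, so absorption is certain.

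Thus (B.1) has a unique solution with $\theta_1=0$ and $\theta_n=1$. It takes values in $[0,1]$ and is a rational function of $c$. The exchanges satisfying (B.1) form a line. Since (B.1) only requires certain flows and trades to vanish, this exchange is elementary. Moreover, $P_1\le-c_{1n}<0$ and $P_n\ge c_{1n}>0$.

*Step 3: Every bus of $J$ trades generically.* Fix $j\in J$. Let $\Gamma$ be the simple path formed by the chain of parents from $j$ to $1$ and the upward path from $j$ to $n$. Put $c=1$ on the lines of $\Gamma$ and $c=\delta$ elsewhere. Take a limit point of $\theta$ as $\delta\to0$.

In the limit, the angle at each interior bus of $\Gamma$ outside $J$ is the average of the angles at its two neighbors on $\Gamma$. At each bus of $J$ on $\Gamma$, it equals the angle at the next higher bus. By induction the angle is constant from $j$ to $n$, and so equals one there.

The buses below $j$ on $\Gamma$ are parents, so none lies in $J$. The angle is therefore linear along that part, rising from $0$ to $1$. If that part has $h$ lines, then $P_j\to1/h>0$.

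Hence $P_j$ is a nonzero rational function of $c$, and it vanishes only on a null set. Outside the union of these finitely many sets, $|J|+2$ prosumers trade. ∎

## Appendix C. Proof of Proposition 3

Fix the types and any quotes $x$, with outcome $(q,\lambda)$. Call $z$ a *feasible move* if $q+z\in Q$. Define
$$\ell(z)=-\langle\lambda,z\rangle+\tfrac12\|z\|^2,\qquad \Psi_i(t)=\max_{z\text{ feasible}}\{tz_i-\ell(z)\}.$$
By (2), $\ell(z)\ge\frac12\|z\|^2$ for feasible moves. Let $\Delta_i(t)=q_i(x+te_i)-q_i$, which is continuous in $t$. We need three lemmas. The first two do not use Assumption 1.

**Lemma 1.** With $\Delta=\Delta_i(t)$,
$$\Delta^2/a_i\le t\Delta,\qquad \Psi_i(t)\le t\Delta-\Delta^2/(2a_i).$$
In particular, the change $t-\Delta/a_i$ in the price of prosumer $i$ lies between $0$ and $t$.

*Proof.* Let $z=q(x+te_i)-q$, and let $\lambda'$ be the new prices. Condition (2) at the two profiles gives
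$$0\le\langle\lambda'-\lambda,z\rangle=t\Delta-\|z\|^2\le t\Delta-\Delta^2/a_i.$$
At quotes $x+te_i$, the objective in (1) evaluated at $q+y$ equals $ty_i-\ell(y)$ plus a constant. Hence $\Psi_i(t)=t\Delta-\ell(z)\le t\Delta-\Delta^2/(2a_i)$. ∎

**Lemma 2.** For every feasible move $z$, there are feasible moves $z^1,\dots,z^I$ with
$$z_i^i=z_i\quad\forall i,\qquad \sum_i\ell(z^i)\le\omega\,\ell(z).$$

*Proof.* Every vector in a subspace of a real coordinate space is a sum of vectors of minimal support in that subspace, whose nonzero entries have the same signs as the corresponding entries of the given vector [23]. Apply this to $(z,\varphi(z))$. We obtain $z=\sum_kg^k$, where each $g^k$ is elementary and involves $n_k\le\omega$ prosumers.

Adding any subset of the $g^k$ to $q$ gives, on every line, a flow between $\varphi_l(q)$ and $\varphi_l(q+z)$. So every such partial sum is a feasible move. In particular, $-\langle\lambda,g^k\rangle\ge0$ by (2).

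Set $z^i=\sum_{k:\,g_i^k\ne0}g^k$. Then $z_i^i=z_i$, and
$$-\sum_i\langle\lambda,z^i\rangle=-\sum_kn_k\langle\lambda,g^k\rangle\le-\omega\langle\lambda,z\rangle.$$
For each $j$, the agreement of signs gives $|z_j^i|\le|z_j|$ and $\sum_i|z_j^i|=\sum_kn_k|g_j^k|\le\omega|z_j|$. Thus $\sum_i(z_j^i)^2\le\omega z_j^2$, and so $\sum_i\|z^i\|^2\le\omega\|z\|^2$. The two bounds together prove the lemma. ∎

**Lemma 3.** Under Assumption 1, let $s\in(0,1)$ and $t_i=s(v_i-x_i)$. Then
$$U_i(x+t_ie_i)-(1-s)U_i(x)\ \ge\ \frac{\gamma(1-s)}{s}\,\Psi_i(t_i).$$

*Proof.* Drop the index $i$ and write $\Delta=\Delta_i(t_i)$. By (4), the left side equals
$$\frac{1-s}{s}\,t\Delta+w(q+\Delta)-(1-s)w(q).$$
We have $q+\Delta=(1-s)q+s(q+\Delta/s)$. The upper bound on $w''$ in (5) gives
$$w(q+\Delta)\ge(1-s)w(q)+s\,w(q+\Delta/s)-\frac{2-\gamma}{2a}\cdot\frac{1-s}{s}\,\Delta^2.$$
Since $w\ge0$, the left side of the lemma is at least $(1-s)/s$ times
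$$t\Delta-\frac{2-\gamma}{2a}\Delta^2=\gamma\Big(t\Delta-\frac{\Delta^2}{2a}\Big)+(1-\gamma)\Big(t\Delta-\frac{\Delta^2}{a}\Big).$$
By Lemma 1, this is at least $\gamma\Psi(t)$. ∎

We now prove the proposition. Set
$$N=(2+\beta)\omega-1,\qquad s=1-\omega/N\ge3/5,\qquad t=s(v-x).$$
Since $(1+\beta)\omega=sN+1$ and $1/s\le1+\beta$,
$$(1+\beta)(\omega/s-1)=N+1/s-(1+\beta)\le N. \tag{C.1}$$

Let $q^*$ be a first-best trade, and let $\tilde S(y)=\langle v,y\rangle-\frac12\|y\|^2$. Assumption 1 gives
$$v_iy-\frac{y^2}{2a_i}\le u_i(y)\le v_iy-\frac{\gamma y^2}{2a_i}.$$
Hence $\tilde S(q)\le S$ and $\tilde S(\gamma q^*)\ge\gamma S^*$. Put $h=\gamma q^*-q$, which is a feasible move. Using $x_i=\lambda_i+q_i/a_i$,
$$\begin{aligned}\langle v-x,h\rangle&=\tilde S(\gamma q^*)-\tilde S(q)+\tfrac12\|h\|^2-\langle\lambda,h\rangle\\&\ge\gamma S^*-S+\tfrac12\|h\|^2-\langle\lambda,h\rangle.\end{aligned} \tag{C.2}$$

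Apply Lemma 2 to $z=(s/\omega)h$, and use $z^i$ in the definition of $\Psi_i$. Then
$$\begin{aligned}\sum_i\Psi_i(t_i)&\ge\langle t,z\rangle-\omega\ell(z)\\&=\frac{s^2}{\omega}\Big[\langle v-x,h\rangle+\frac{\omega}{s}\langle\lambda,h\rangle-\tfrac12\|h\|^2\Big]\\&\ge\frac{s^2}{\omega}\Big[\gamma S^*-S+\Big(\frac\omega s-1\Big)\langle\lambda,h\rangle\Big]\\&\ge\frac{s^2}{\omega}\big[\gamma S^*-S-NR\big].\end{aligned} \tag{C.3}$$
The third line uses (C.2). The last uses (3) and (C.1).

Let $\rho=\sum_i[U_i(x+t_ie_i)-U_i(x)]$. Sum Lemma 3 over $i$, insert (C.3), and use $1-s=\omega/N$. This gives
$$\frac\rho s+\sum_iU_i\ \ge\ \frac\gamma N\big[\gamma S^*-S-NR\big].$$
Since $\gamma R\le R$ and $\sum_iU_i+R=S$,
$$(N+\gamma)S+\frac Ns\,\rho\ \ge\ \gamma^2S^*. \tag{C.4}$$

Inequality (C.4) holds for all types and quotes. For any joint distribution with integrable $v$ and $x$, all its terms are integrable because $Q$ is compact. Therefore
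$$\mathbb E[S]\ \ge\ \frac{\gamma^2}{(2+\beta)\omega}\,\mathbb E[S^*]-\frac53\max\{\mathbb E[\rho],0\}. \tag{C.5}$$
The deviating quote $x_i+t_i=(1-s)x_i+sv_i$ depends only on the prosumer's own type and quote. So $\mathbb E[\rho]\le0$ in equilibrium, and (6) follows. ∎

## Appendix D. Proof of Proposition 4

Let $x$ be a pure equilibrium, and keep the notation of Appendix C. By Lemma 1, every feasible move $z$ satisfies
$$t\,(z_i-\Delta_i(t))\le\ell(z)\qquad\forall t. \tag{D.1}$$
Take $q+z=\pm r(e_i-e_j)$ with $r>0$ small, and let $t\to\pm\infty$. This shows that prosumer $i$ can obtain trades of both signs. By continuity it can obtain zero trade, so $U_i\ge0$.

Define $\psi_i(y)=u_i(q_i+y)-u_i(q_i)-\lambda_iy$. This function is concave, with $\psi_i(0)=0$ and $\psi_i(-q_i)=-U_i$. We claim that every feasible move satisfies
$$\psi_i(z_i)\le2U_i+4\ell(z). \tag{D.2}$$
The case $z_i=0$ is trivial, and the case $z_i<0$ follows by reversing signs. So let $z_i>0$.

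If $q_i\ge z_i/2$, concavity gives $\psi_i(z_i)\le z_iU_i/q_i\le2U_i$.

If $q_i<z_i/2$, take any $T>2\ell(z)/z_i$. By (D.1), $\Delta_i(T)>z_i/2$, so $\Delta_i(t)=z_i/2$ for some $t\in(0,T)$. By Lemma 1, this deviation raises the price by some $\nu\in[0,T]$. It is not profitable, so
$$\psi_i(z_i/2)\le\nu\,(q_i+z_i/2)\le Tz_i.$$
Letting $T$ decrease to $2\ell(z)/z_i$ and using concavity gives $\psi_i(z_i)\le2\psi_i(z_i/2)\le4\ell(z)$. This proves (D.2).

Apply (D.2) to the moves $z^i$ of Lemma 2 and sum over $i$:
$$S(q+z)-S-\langle\lambda,z\rangle\le2\sum_iU_i+4\omega\ell(z).$$
Choose $z=\alpha(q^*-q)$ with $\alpha=\gamma/(\gamma+4\omega)$. Strong concavity gives
$$S(q+z)-S\ge\alpha(S^*-S)+\tfrac\gamma2\alpha(1-\alpha)\|q^*-q\|^2.$$
The quadratic terms cancel because $\gamma(1-\alpha)=4\omega\alpha$. Dividing by $\alpha$ and using (3),
$$S^*-S\le\Big(2+\frac{8\omega}\gamma\Big)\sum_iU_i+(4\omega-1)(1+\beta)R.$$
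The result follows because $S=\sum_iU_i+R$ and both terms are nonnegative. ∎

## Appendix E. Proof of Proposition 5

*Step 1: The instance.* Take an elementary exchange $g$ whose set $J$ of trading prosumers has $\omega$ elements. Scale it so that $\sum_ig_i^2=1$, and let $\delta\in(0,1]$.

Give every line with $\varphi_l(g)=0$ the limit $\delta$, and every other line the limit $2\omega|\varphi_l(g)|$. Denote the feasible set by $Q_\delta$.

For $i\notin J$, set $a_i=\delta$ and $D_i=0$. For $i\in J$, set $a_i=1$ and $D_i=\xi_i/g_i$. The $\xi_i$ are private and independent, equal to $2$ with probability $2/3$ and to $-1$ with probability $1/3$. With $f_i(p)=p^2/(2a_i)$,
$$S(q)=\sum_{i\in J}\frac{\xi_iq_i}{g_i}-\tfrac12\|q\|^2.$$

Let $Y=\sum_{i\in J}(\xi_i-1)$, so that $\mathbb E[Y]=0$ and $\mathbb E[Y^2]=2\omega$. The trade $(\omega+Y)g$ is feasible, since $|\omega+Y|\le2\omega$. Hence
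$$\mathbb E[S^*]\ge\tfrac12\mathbb E[(\omega+Y)^2]=\tfrac12\omega(\omega+2). \tag{E.1}$$

*Step 2: Information rents.* Consider any admissible mechanism. For $i\in J$, let $V_i(\xi_i)$ be the expected payoff of type $\xi_i$. Type $2$ can follow the strategy of type $-1$. By independence and voluntary participation,
$$V_i(2)\ge V_i(-1)+\frac3{g_i}\mathbb E[q_i\mid\xi_i=-1],\qquad V_i(-1)\ge0.$$
It follows that
$$\mathbb E[V_i]\ge\frac2{g_i}\mathbb E[q_i\mid\xi_i=-1]=\frac2{g_i}\mathbb E[(2-\xi_i)q_i].$$

The other prosumers and the platform have nonnegative expected payoffs, so $\mathbb E[S]\ge\sum_{i\in J}\mathbb E[V_i]$. Therefore
$$\mathbb E[S]\le2\,\mathbb E[S]-\sum_{i\in J}\mathbb E[V_i]\le\mathbb E[\Phi_\delta(\xi)], \tag{E.2}$$
where
$$\Phi_\delta(\xi)=\max_{q\in Q_\delta}\Big\{\sum_{i\in J}\frac{4(\xi_i-1)q_i}{g_i}-\sum_{i\in J}q_i^2-\frac1\delta\sum_{i\notin J}q_i^2\Big\}.$$
This bound does not depend on the mechanism.

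*Step 3: The limit $\delta\to0$.* Fix $\xi$. The maximizers lie in the compact set $Q_1$, and $\Phi_\delta(\xi)\ge0$. So their coordinates outside $J$ tend to zero.

Any limit point also has zero flow on every line with $\varphi_l(g)=0$. Since $g$ is elementary, the limit point equals $\sigma g$ for some $\sigma\in\mathbb R$. Dropping the last, nonpositive term of the objective gives
$$\limsup_{\delta\to0}\Phi_\delta(\xi)\le\max_\sigma\{4\sigma Y-\sigma^2\}=4Y^2.$$

There are finitely many profiles $\xi$, so $\limsup_{\delta\to0}\mathbb E[\Phi_\delta]\le8\omega$. Combining this with (E.1) and (E.2), for all sufficiently small $\delta$ every admissible mechanism satisfies
$$\frac{\mathbb E[S]}{\mathbb E[S^*]}\le\frac{16}{\omega+2}+\varepsilon.$$
If $\omega=I$, then $J=\mathcal I$ and all slopes equal one. ∎
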